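# THE PLANAR INTEGER $k$-FLOW PROBLEM WITH EDGE AND VERTEX CAPACITIES

Claude

*Autonomous unpublished manuscript*

Let a network with $k$ commodities have integer capacities on its edges and vertices, and let it remain planar when the $k$ source-sink edges are added. We prove that max integer flow $\ge$ max real flow $-\,(k-1)$. The bound is attained for every $k$, and we characterize the networks attaining it by a condition that can be tested in polynomial time.

## 1. Introduction

**1.1.** Let $G=(V,E)$ be a finite graph and $Z$ a set of $k\ge1$ further edges on $V$. Parallel edges are allowed, loops are not. The members of $V\cup E$ are called *elements*, and every element $a$ has a *capacity* $c(a)\in\mathbf Z_+$. The triple $(G,Z,c)$ is a *network*. If the vertex capacities are too large to matter, we speak of an *edge network*.

**1.2.** A *$Z$-cycle* is a cycle of $G\cup Z$ with exactly one edge in $Z$, that is, an edge $z\in Z$ together with a path of $G$ between its ends. A *$Z$-flow* gives non-negative weights to the $Z$-cycles so that the cycles through any element $a$ weigh at most $c(a)$ in total. Its *norm* is the sum of all weights, and its *value on $z$* is the weight of the cycles through $z$. Let $\nu^*$ and $\nu$ be the largest norms of a real and of an integer $Z$-flow.

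**1.3.** For an edge network with $k=2$, Hu [9] showed that $\nu^*$ is the minimum capacity of a cut separating both pairs. Lomonosov [12] proved that $\nu\ge\nu^*-1$ if in addition $G\cup Z$ is planar, and found all cases of equality. We extend both parts of his theorem to any number of commodities and to vertex capacities. For planar $G\cup Z$ we shall prove

$$\nu\ge\nu^*-(k-1).\tag{1.3.1}$$

For $k\ge3$, a minimum cut cannot take the place of $\nu^*$. If $G=K_{1,3}$ has edge capacities $2M$ and $Z$ is the triangle on its leaves, then $\nu^*=3M$, while separating all pairs costs $4M$. Planarity cannot be omitted either. If $G=K_{3,n}$ has unit edge capacities and $Z$ is the triangle on the class of size 3, then $\nu^*=3n/2$ and $\nu=n$.

(1.3.2) **Example.** Let $k\ge2$ and $Z=\{s_it_i;\ 1\le i\le k\}$. For $i=2,\dots,k$ let $G_i$ consist of the 4-cycle $a_ib_it_1t_i$ and the edges $s_1a_i$, $s_ib_i$. Let $G$ be the union of the $G_i$, taken as an edge network with unit capacities. Then $G\cup Z$ is made of subdivisions of $K_4$ glued along $s_1t_1$, so it is planar.

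Using weights $\frac12$, each $G_i$ carries one unit of commodity 1 and one of commodity $i$. Hence $\nu^*\ge2(k-1)$. An integer flow has at most one $s_it_i$-path, and at most one $s_1t_1$-path inside $G_i$. It cannot have both, since the latter cuts off $\{s_i,b_i\}$ or $\{t_i\}$. Hence $\nu\le k-1$, and (1.3.1) is best possible.

**1.4.** Fix a drawing of $G\cup Z$ on the sphere. Let $\Phi$ be its set of faces, and $\Phi_a$ the set of faces incident with a vertex or edge $a$. For every element $a$, join any two faces of $\Phi_a$ by a link of length $c(a)$. Let $D$ be the resulting shortest-path distance on $\Phi$. Each edge of $Z$ has two *sides*, and we apply $D$ to sides through the faces in which they lie.

A *branch vertex* of a tree is a vertex of degree at least 3. A tree with positive edge lengths is *odd* if all leaf-to-leaf distances are integers and all distances from a leaf to a branch vertex lie in $\mathbf Z+\frac12$.

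**Definition.** The network is *special* if the $2k$ sides are the leaves of an odd tree of total length $\nu^*$ in which the distance between any two leaves equals their distance $D$.

**1.5. Theorem 1.** *Let $(G,Z,c)$ be a network with $G\cup Z$ planar and $|Z|=k$. Then $\nu\ge\nu^*-(k-1)$. More precisely, if $q\ge2$ faces of a drawing are incident with $Z$, then*

$$\nu\ge\nu^*-\tfrac12(q-2).$$

**Theorem 2.** *Let $G\cup Z$ be drawn on the sphere, and let $k\ge2$. Then $\nu=\nu^*-(k-1)$ if and only if the network is special.*

In particular, being special does not depend on the drawing. It can be tested in polynomial time: $\nu^*$ is the value of a linear program, and a tree is easily recovered from its leaf distances [3].

Let $\lambda_z$ be the maximum flow of the commodity $z$ alone. The following will come out of the proof of Theorem 2.

**Corollary 1.** *If $G\cup Z$ is planar, $k\ge2$ and $\nu^*\ne\sum_{z\in Z}\lambda_z$, then $\nu>\nu^*-(k-1)$.*

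Prescribed demands $d_z\in\mathbf Z_+$ are treated as in [12]. Subdivide each $z$, move one half into $G$, and give this half and the new vertex the capacity $d_z$. Theorem 1 then yields:

**Corollary 2.** *Let $G\cup Z$ be planar, and let some real $Z$-flow have the value $d_z\in\mathbf Z_+$ on each $z$. Then some integer $Z$-flow has value at most $d_z$ on each $z$ and norm at least $\sum d_z-(k-1)$.*

**1.6.** For planar $G\cup Z$ and arbitrary $k$, the closest earlier results are these.

(1.6.1) (Seymour [17]) In an edge network, integer demands that satisfy the cut condition can be met by a half-integer flow.

(1.6.2) (Korach and Penn [11]) Under the same assumptions, an integer flow meets all but $n-1$ units of demand, where $n$ is the number of faces of $G$ that contain edges of $Z$. This bound is tight.

Thus for edge networks Corollary 2 is known, and so is (1.3.1) when some maximum flow has an integer value on every $z$. Such a flow need not exist; an example in [8] has $\nu^*=7/3$. Rounding the values down and applying (1.6.2) gives only $\nu>\nu^*-(2k-1)$. Moreover, (1.6.2) is a theorem on $T$-joins and does not cover vertex capacities.

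(1.6.3) In edge networks, the existence of an integer flow with given demands is NP-complete (Middendorf and Pfeiffer [13]), and is decidable in polynomial time for fixed $k$ (Sebő [16]).

(1.6.4) The ratio $\nu^*/\nu$ is bounded by a constant, both for edge capacities [8, 10] and for vertex capacities [4, 15]. For edge- or vertex-disjoint paths it is below $3.5$ [14]. These estimates allow a loss proportional to $\nu^*$.

Several of our tools are borrowed. Uncrossing of plane flows goes back to [17]; see also [8, 15]. The tree of a cross-free family is from [5]. Packing the edges of a tree under path constraints is studied in [7]. The four colour theorem [1] is used for rounding in [6, 8, 14], and two colour classes are used to meet all faces in [2].

Section 2 prepares a rounding procedure on trees. Section 3 completes it with the help of planarity and proves the theorems and Corollary 1.

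## 2. Preliminaries on trees (without planarity)

**2.1.** All edges of a tree $T$ will have the same length $1/N$, where $N$ is a positive integer. Write $L(H)$ for the total length of a subgraph $H$ and $\ell(T)$ for the number of leaves, and put

$$\beta(T)=L(T)-\tfrac12(\ell(T)-2).$$

A *pendant path* joins a leaf to the nearest branch vertex.

Root $T$ at a leaf. Then $T$ is odd exactly when all leaves have integer depth and all branch vertices have depth in $\mathbf Z+\frac12$. In particular, the odd trees of 1.4 may be given edges of length $\frac12$.

Call the vertices of integer depth in an odd tree *tips*. The distances between tips are integers. The tips cut $T$ into *stars*, each consisting of some number $j\ge2$ of legs of length $\frac12$. Such a star has length $1+\frac12(j-2)$, and the numbers $j-2$ add up to $\ell(T)-2$. Hence an odd tree has exactly $\beta(T)$ stars.

(2.1.1) **Proposition.** *Let $T$ be odd and let $T'$ be a tree with edges of length 1. Let $\theta$ map the leaves of $T$ to vertices of $T'$ without increasing distances. If every edge of $T'$ separates two images, then $T'$ has at most $\beta(T)$ edges.*

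**Proof.** We extend $\theta$ to all tips, one at a time, without increasing distances. Let $x$ be a new tip. For each tip $y$ already mapped, take the ball of radius $d_T(x,y)$ about $\theta(y)$. These subtrees of $T'$ meet pairwise, by the triangle inequality. By the Helly property of subtrees they have a common vertex, which we take as $\theta(x)$.

The tips of one star are at mutual distance 1, so their images are separated by at most one edge. Every edge of $T'$ separates the images of two leaves, and hence of two tips of some star. ∎

**2.2.** A *system* is a tree $T$ with at least one edge, together with a finite family $\mathcal I$ of subtrees (repetitions allowed). A subtree $T'$ inherits the non-empty intersections $I\cap T'$. A set $X$ of edges is *admissible* if

$$|X\cap I|<L(I)+1\quad\text{for all }I\in\mathcal I.$$

Let $\alpha(T)$ be the largest size of an admissible set, and put $\gamma(T)=\alpha(T)-\beta(T)$. Our aim is to prove $\gamma\ge0$ for the systems that come from plane flows.

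Let $f$ be an edge, let $T'$ be a component of $T-f$, and let the *branch* $T_f$ consist of $f$ and the other component. A set $U$ of edges of $T_f$ is *safe* if it is admissible and

$$|U\cap I|\le L(I\cap T_f)\quad\text{whenever }f\in I\in\mathcal I.$$

Its *loss* is $L(T_f)-|U|$. The union of a safe set and an admissible set of $T'$ is admissible in $T$. So if $T'$ has an edge, then

$$\gamma(T)\ge\gamma(T')+\tfrac12\bigl(\ell(T)-\ell(T')\bigr)-\operatorname{loss}(U).\tag{2.2.1}$$

**2.3.** Call $T$ *reduced* if $\ell(T)\ge3$ and every pendant path has length strictly between $\frac12$ and 1. For the rest of this section $T$ is reduced.

Root $T$ at a leaf, placed at the top, and prolong it upwards by $N$ new edges that belong to no member of $\mathcal I$. In this setting "leaf" and "pendant path" refer to the leaves other than the root, and $T_g$ is the branch that hangs from the edge $g$. A safe set in a branch with $m$ leaves is *profitable* if it consists of edges incident with leaves and its loss is less than $\frac12(m-1)$.

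(2.3.1) *If there is a profitable set, then $\gamma(T)>0$, or $\gamma(T)>\gamma(T')$ for a proper subtree $T'$ with at least one edge.*

Indeed, if the branch contains all of $T$, then $m=\ell(T)-1$ and the set has more than $\beta(T)$ edges. Otherwise apply (2.2.1), noting that $\ell(T')\le\ell(T)-m+1$.

We now define three functions from the bottom up. Put $\sigma(w)=1$ if $w$ is a leaf. For any other vertex, let $\sigma(w)$ be the sum of $\delta$ over the edges going down from $w$. If $g$ is the edge going up from $w$, put

$$\delta(g)=\min\{1,\sigma(w)\}-1/N,\qquad o(w)=\max\{0,\sigma(w)-1\}.$$

Let $f$ be a lowest edge with $\delta(f)\le0$; the prolongation ensures that one exists. The values of $\delta$ below $f$ are positive multiples of $1/N$, so $\delta(f)=0$. Since $\delta$ is positive on the pendant paths, $T_f$ contains $m\ge2$ leaves together with their pendant paths.

Let $T^-$ be $T_f$ without $f$ and its upper end. The *overflow* is $\Omega=\sum\{o(w);\ w\in T^-\}$. For a subgraph $H$ of $T^-$, let $\chi(H)$ be its number of components, and put

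$$s(H)=(\text{number of leaves of }T\text{ in }H)-L(H).$$

(2.3.2) **Proposition.** *We have $\Omega=m-L(T_f)$, and $s(H)-\chi(H)\le\Omega$ for every subgraph $H$ of $T^-$.*

**Proof.** If $g$ goes up from $w$, then $o(w)=\sigma(w)-\delta(g)-1/N$. Summing over all vertices of $T^-$ gives the first claim.

Now sum over the vertices of a component $C$ of $H$. The values of $\delta$ on the edges of $C$ cancel. The other edges going down from $C$ contribute non-negative terms, and the edge $g$ going up from $C$ contributes $-\delta(g)-1/N\ge-1$. So the sum is at least $s(C)-1$. Adding over the components gives the second claim. ∎

**2.4.** A small overflow can be handled greedily.

(2.4.1) **Proposition.** *If $\Omega\le\frac12$, there is a profitable set.*

**Proof.** Give each leaf a *debt* of 1. Treat the vertices $w$ of $T^-$ from the bottom up, in two steps.

(a) If $w$ is not a leaf, then as long as the undiscarded leaves below $w$ owe at least 1 in total, *discard* one of them with the largest debt. Its debt stays fixed from then on.

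(b) The edge $g$ going up from $w$ pays $1/N$ of the debt of an undiscarded leaf of $T_g$ that still owes something. If the undiscarded leaves of $T_g$ now owe nothing, stop.

Discards occur only at branch vertices. There each single debt is below $\frac12$, because of the payments made by the pendant paths. So the total stays positive in (a), and (b) can be carried out. By induction, the undiscarded leaves of $T_g$ owe at most $\delta(g)$ after (b). Hence the process stops at some edge $g$ of $T_f$. This edge is not on a pendant path, so $T_g$ has $m'\ge2$ leaves. Let $U$ consist of the edges at its undiscarded leaves.

*The set $U$ is safe.* Let $J=I\cap T_g$ have an edge, and let $v$ be its top vertex. If $J$ contains a leaf, it contains every edge below $v$ that paid for this leaf. Hence $|U\cap J|-L(J)$ is at most what the leaves of $U$ below $v$ owe when all edges below $v$ have paid. This amount is 0 if $g\in J$. Otherwise it is less than 1, by step (a) at $v$.

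*The loss is small.* Every edge of $T_g$ has paid once. So the loss is $\sum(1-\varepsilon)$, where $\varepsilon$ runs over the debts of the discarded leaves of $T_g$. If there are none, we are done. Otherwise let $w$ be any highest vertex of $T_g$ at which a discard occurs. Let there be $n$ leaves below $w$, and let $\varepsilon_1,\dots,\varepsilon_b$ be the debts of the discarded ones, in order of discarding. Different such vertices $w$ have disjoint sets of leaves, so it suffices to show that

$$\textstyle\sum_{i=1}^b(1-\varepsilon_i)<\frac12(n-1).\tag{2.4.2}$$

Just before the last discard, which occurs at $w$, the $n-b+1$ undiscarded leaves owe at least 1 in total and less than $\frac12$ each. Therefore

$$n-b+1\ge3,\qquad \varepsilon_b\ge1/(n-b+1).$$

This gives (2.4.2) for $b=1$.

Let $b\ge2$. We claim that $\varepsilon_i\ge1/(n-i)$ for $i<b$. If the $b$-th discarded leaf was a candidate at the $i$-th discard, then $\varepsilon_i\ge\varepsilon_b\ge1/(n-i)$. If not, there were at most $n-i$ candidates, and they owed at least 1. This proves the claim.

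At the last discard, the debts of all $n$ leaves add up to $s(C)$, where $C$ is the subtree hanging from $w$. By (2.3.2), $s(C)\le\frac32$. Hence $\varepsilon_1+\dots+\varepsilon_{b-1}\le\frac12$. For $b\ge3$ the claim now gives $(b-1)/(n-1)<\frac12$, so $b\le n/2$. For $b=2$ the same follows from $n-b+1\ge3$. Finally, every $\varepsilon_i$ exceeds $1/n$, so the sum in (2.4.2) is less than $\frac n2(1-\frac1n)$. ∎

**2.5.** For a large overflow we turn the search for a safe set into a covering problem. Each member $I$ of $\mathcal I$ gives rise to *pieces*, as follows.

If $I\subseteq T^-$, its only piece is $I$ itself. If $f\in I$, consider the vertices $w$ of $I\cap T^-$ with $o(w)>0$ that lie below no other such vertex. For each of them, the part of $I$ hanging from $w$ is a piece. Pieces without edges are omitted. The pieces of one $I$ are vertex-disjoint.

(2.5.1) **Proposition.** *Let $B$ be a set of leaves of $T_f$ with $|B\cap K|\ge\lfloor s(K)\rfloor$ for every piece $K$. Then the edges at the other leaves of $T_f$ form a safe set $U$ with loss $|B|-\Omega$.*

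**Proof.** The loss is given by (2.3.2). Every piece satisfies

$$|U\cap K|-L(K)=s(K)-|B\cap K|<1.\tag{2.5.2}$$

This settles the members $I$ that do not contain $f$.

Let $f\in I$. We show from the bottom up that

$$|U\cap I\cap T_g|-L(I\cap T_g)\le\delta(g)$$

for every edge $g$ of $I\cap T_f$ outside the pieces of $I$. The case $g=f$ is what we need.

Let $w$ be the lower end of $g$. If $w$ is a leaf or $o(w)>0$, then $\delta(g)=1-1/N$, and the inequality is trivial or follows from (2.5.2). Otherwise add the inequalities for the edges of $I$ going down from $w$. Since $\delta$ is positive on the remaining edges going down from $w$, the left side is at most $\sigma(w)-1/N=\delta(g)$. ∎

## 3. Arguments that use planarity

**3.1.** Given a system, take a subtree $T'$. In each $I\cap T'$ choose some vertex-disjoint subtrees, each with at least one edge. Form the bipartite *incidence graph*, in which each chosen subtree is adjacent to the leaves of $T'$ that it contains. The system is *planar* if all graphs obtained in this way are planar. Subtrees inherit this property.

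(3.1.1) **Proposition.** *Let $G\cup Z$ be drawn on the sphere, and let $F$ be a non-zero $Z$-flow whose weights are multiples of $1/N$. Then there are a tree $T$ with edges of length $1/N$, a map $\pi\colon\Phi\to V(T)$, and a $Z$-cycle $C_g$ for each edge $g$ of $T$, with the following properties. Here $I_a$ is the smallest subtree containing $\pi(\Phi_a)$.*

(a) *$L(T)$ is the norm of $F$. A vertex or edge $a$ lies on $C_g$ if and only if $g\in I_a$.*

(b) *$L(I_a)\le c(a)$ for every element $a$. Hence $d_T(\pi\varphi,\pi\varphi')\le D(\varphi,\varphi')$ for all faces $\varphi,\varphi'$.*

(c) *The paths $I_z$, $z\in Z$, partition the edges of $T$. Hence every leaf is the image of a side.*

(d) *The system formed by $T$ and the subtrees $I_a$, $a\in V\cup E$, is planar.*

**Proof.** Say that $X\subseteq\Phi$ *splits* $a$ if $\Phi_a$ meets both $X$ and $\Phi-X$. Call $X$ a *$Z$-set* if it splits exactly one edge of $Z$. The faces in either disc bounded by a $Z$-cycle form a $Z$-set, which splits just the vertices and edges of that cycle. Conversely, the edges split by any set form a subgraph with even degrees. Hence:

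(3.1.2) *For every $Z$-set $X$ there is a $Z$-cycle all of whose vertices and edges are split by $X$.*

Multiplying $F$ by $N$ gives a list of $Z$-sets that splits each element $a$ at most $Nc(a)$ times. Among all such lists of the same size, choose one with the least total number of split edges, and subject to this with the least $\sum|X|\,|\Phi-X|$. By (3.1.2), each member is the set of faces in a disc bounded by a $Z$-cycle.

Suppose that two members $X,Y$ cross, that is, divide $\Phi$ into four non-empty parts. Let them split $z,z'\in Z$ respectively. We may replace either set by its complement. If $z\ne z'$, arrange that $\Phi_z\cap Y=\Phi_{z'}\cap X=\emptyset$. If $z=z'$, arrange that $X$ and $Y$ contain different faces of $\Phi_z$. Then $X-Y$ and $Y-X$ are $Z$-sets, and they split no vertex or edge more often than $X$ and $Y$ do. Substituting them lowers the second sum by $2|X\cap Y|\,|\Phi-X-Y|$, a contradiction.

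So the list is cross-free, and it has a tree representation $(T,\pi)$ [5]. This means that the edges $g$ of $T$ correspond to the members of the list, and the two components of $T-g$ have as preimages that member and its complement. Let $C_g$ be the bounding cycle. Now (a), (b) and (c) are immediate.

To prove (d), let $p$ be a leaf of a subtree $T'$, and let $g_p$ be its edge in $T'$. Let $\Delta_p$ be the open disc bounded by $C_{g_p}$ that corresponds to the component of $T-g_p$ containing $p$. These components are disjoint, hence so are the discs. Place a node $p$ in $\Delta_p$, and join it inside $\Delta_p$ to every element on $C_{g_p}$, representing edges by their midpoints. We obtain a plane graph in which $a$ is adjacent to $p$ exactly when $g_p\in I_a$.

Two disjoint subtrees $K,K'$ chosen in $I_a\cap T'$ are separated by an edge $g$ of $I_a\cap T'$. The cycle $C_g$ passes through $a$, and it separates the discs of the leaves in $K$ from those of the leaves in $K'$. So the two groups of curves do not interlace around $a$. After deleting the unneeded curves, we can therefore split the node $a$, within a small neighbourhood, into one node for each chosen subtree. This gives a drawing of the incidence graph. ∎

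By (a) and (b), the cycles $C_g$ of an admissible set form an integer $Z$-flow. Thus

$$\nu\ge\alpha(T).\tag{3.1.3}$$

**3.2.** Let a reduced planar system be given, with the notation of 2.3–2.5. The next inequality bounds the requirements of all pieces together by the overflow.

(3.2.1) **Proposition.** *If $\mathcal K$ is a family of pieces, each containing at least two leaves, then*

$$\sum_{K\in\mathcal K}\bigl(s(K)-1\bigr)\le2\Omega.$$

**Proof.** Let $H_j$ consist of the vertices and edges that lie in at least $j$ members of $\mathcal K$. For a forest, $\chi$ is the number of vertices minus the number of edges. So both $\chi$ and $\psi=s-\chi$ are sums of fixed weights over the vertices and edges of a subgraph. It follows that

$$\sum_K\bigl(s(K)-1\bigr)=\sum_K\psi(K)=\sum_{j\ge1}\psi(H_j).$$

By (2.3.2), the terms with $j=1,2$ are at most $\Omega$ each. It remains to show that $\sum_{j\ge3}\psi(H_j\cap C)\le0$ for every component $C$ of $H_2$.

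Let $n\ge2$ members of $\mathcal K$ meet $C$. Each meets it in a subtree, so $n=\sum_{j\ge1}\chi(H_j\cap C)$. Therefore

$$\sum_{j\ge3}\chi(H_j\cap C)=n-2.$$

For a leaf $p$ in $C$, let $\deg p\ge2$ be the number of members containing it. Each of them contains the whole pendant path of $p$, whose length exceeds $\frac12$. Hence

$$\sum_{j\ge3}s(H_j\cap C)\le\frac12\sum_{p\in C}(\deg p-2).$$

If $C$ contains no leaf, the right side is $0\le n-2$. If it contains $n'\ge1$ leaves, their incidence graph with the $n$ members is simple, bipartite and planar. By Euler's formula it has at most $2(n+n')-4$ edges, so the right side is again at most $n-2$. ∎

(3.2.2) **Proposition.** *If $\Omega>\frac12$, there is a profitable set.*

**Proof.** Let $\mathcal K$ consist of the pieces with $r_K=\lfloor s(K)\rfloor\ge1$. Such a piece has positive length, so it contains at least two leaves, and hence the pendant paths of all its leaves. As these paths are longer than $\frac12$, it contains at least $2r_K+1$ leaves. Select exactly $2r_K+1$ of them.

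In a drawing of the incidence graph, replace each node $K$ by a cycle through its selected leaves, in their cyclic order around $K$. This gives a loopless planar graph on the $m$ leaves of $T_f$. By the four colour theorem [1], it has a proper colouring with four colours.

For a pair $Q$ of colours, let $n_{K,Q}$ count the selected leaves of $K$ with a colour in $Q$. We claim that

$$\sum_Q\max\{0,\,r_K-n_{K,Q}\}\le r_K-1.\tag{3.2.3}$$

Write $r=r_K$. Each colour occurs at most $r$ times on a cycle of length $2r+1$. Call $Q$ deficient if $n_{K,Q}<r$. Complementary pairs cannot both be deficient. So the deficient pairs, if there are any, form a triangle or share a colour.

For a triangle, their numbers $n_{K,Q}$ add up to at least $2(r+1)$, and the sum in (3.2.3) is at most $r-2$. If $j$ deficient pairs share a colour, they cover all but $3-j$ colours. The sum is then at most $jr-\bigl(2r+1-(3-j)r\bigr)=r-1$. This proves (3.2.3).

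For each $Q$, take all leaves with a colour in $Q$, and for each $K$ add at most $\max\{0,r_K-n_{K,Q}\}$ further leaves to obtain a set $B$ as in (2.5.1). Average over the six pairs $Q$. By (3.2.3) and (3.2.1), one of these sets has

$$|B|\le\frac m2+\frac16\sum_K(r_K-1)\le\frac m2+\frac\Omega3.$$

If $|B|\le m/2$, the loss $|B|-\Omega$ is less than $\frac12(m-1)$. Otherwise $|B|\ge\frac12(m+1)$, which forces $\Omega\ge\frac32$. The loss is then at most $\frac m2-\frac23\Omega\le\frac m2-1$. ∎

**3.3.** We can now round any planar system. In this subsection trees are again unrooted.

(3.3.1) **Proposition.** *Every planar system has $\gamma(T)\ge0$. If $\gamma(T)=0$, then $T$ is odd.*

**Proof.** We use induction on the number of edges. If $T$ is a path, take every $N$-th edge, starting with the first. This admissible set has $\lceil L(T)\rceil$ edges, and both claims follow.

Let $\ell(T)\ge3$, and let $P$ be a pendant path of length $x$, with fractional part $\{x\}$. Take every $N$-th edge of $P$, starting at the leaf, until $\lfloor x\rfloor$ edges are taken. This set is safe in the branch $P$ and has loss $\{x\}$. Let $T-P$ be the tree left when $P$ is removed and its branch vertex is kept. By (2.2.1),

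$$\gamma(T)\ge\gamma(T-P)+\tfrac12-\{x\}.\tag{3.3.2}$$

So $\gamma(T)\ge0$ if some pendant path has $\{x\}\le\frac12$.

Suppose that all pendant paths have $\{x\}>\frac12$. If $x>1$, the first $N$ edges of $P$ form a branch in which the edge at the leaf is a safe set with loss 0. By (2.2.1), removing this branch does not increase $\gamma$. Repeating this, we reach a reduced tree. It has a profitable set by (2.4.1) or (3.2.2). Now (2.3.1) and induction give $\gamma(T)>0$.

Finally let $\gamma(T)=0$. What we have shown gives:

(3.3.3) *Some pendant path has $\{x\}\le\frac12$. Every such path $P$ has $\{x\}=\frac12$ and $\gamma(T-P)=0$.*

Fix such a $P$, and let $y$ be its branch vertex. By induction $T'=T-P$ is odd. By the depth criterion of 2.1, it suffices to show that the distance from $y$ to some leaf of $T'$ lies in $\mathbf Z+\frac12$. This is clear if $y$ is a branch vertex of $T'$.

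Otherwise choose leaves $u,v$ of $T'$ whose connecting path passes through $y$. Remove the pendant paths of the other leaves of $T'$ one after another. What remains of $T'$ stays odd, so each removed path has its length in $\mathbf Z+\frac12$. Each avoids $y$, so it is also pendant in what remains of $T$. By (3.3.3), applied at each stage, $\gamma$ stays 0.

We end with three pendant paths meeting at $y$. Those leading to $u$ and $v$ have integer total length, so one of them has fractional part at most $\frac12$. By (3.3.3) this part equals $\frac12$. ∎

**Proof of Theorem 1.** We may assume that $\nu^*>0$. Apply (3.1.1) to a rational maximum flow. By (c), $\ell(T)\le q\le2k$. Then (3.1.3) and (3.3.1) give

$$\nu\ge\alpha(T)\ge\beta(T)\ge\nu^*-\tfrac12(q-2)\ge\nu^*-(k-1).\tag{3.3.4}$$

∎

**3.4. Proof of Theorem 2.** First let the network be special, with odd tree $T$. Then $\beta(T)=\nu^*-(k-1)$, and Theorem 1 gives $\nu\ge\beta(T)\ge1$. Apply (3.1.1) with $N=1$ to a maximum integer flow. We obtain a tree with $\nu$ edges, to which (2.1.1) applies by (b) and (c). Hence $\nu\le\beta(T)$, as required.

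Conversely, let $\nu=\nu^*-(k-1)$. Then $\nu^*>0$, and we take $T,\pi$ as in the proof of Theorem 1. Equality holds throughout (3.3.4). So $T$ is an odd tree of length $\nu^*$ with $\nu$ stars, and $\pi$ maps the $2k$ sides bijectively onto its leaves. In particular the sides lie in distinct faces, with which we identify them. The next proposition completes the proof.

(3.4.1) **Proposition.** *$D(u,v)=d_T(\pi u,\pi v)$ for all sides $u,v$.*

**Proof.** Let $P$ be the path from $\pi u$ to $\pi v$, and put $h=L(P)$. By (3.1.1)(b), $D(u,v)\ge h$. Suppose that $D(u,v)>h$. We shall construct an integer flow of norm $\nu+1$.

Root $T$ at $\pi u$, and let $T_0$ be the union of the $h$ stars through which $P$ passes. In each other star choose one edge incident with a tip other than the upper one. This gives a set $U$ of $\nu-h$ edges. For each element $a$ put $c'(a)=c(a)-|U\cap I_a|$. We claim that

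$$c'(a)\ge L(I_a\cap T_0).\tag{3.4.2}$$

If $I_a$ contains both the chosen edge and the upper tip of a star, it has length at least 1 in that star. When $I_a$ meets $T_0$, it contains the upper tip of every star outside $T_0$ in which it has an edge, and (3.4.2) follows. Otherwise there is at most one exceptional star. Then $|U\cap I_a|<L(I_a)+1$, and so $c'(a)\ge0$.

It remains to find $h+1$ further $Z$-cycles within the capacities $c'$. For a face $\varphi$, let $\eta(\varphi)$ be the distance from $\pi u$ to the vertex of $P$ nearest to $\pi\varphi$. Form a digraph on $\Phi$ with two kinds of arcs:

(i) for every element $a$, an arc of length $c'(a)$ from each face of $\Phi_a$ to each other one;

(ii) for distinct sides $x,y$ with $\eta(y)\le\eta(x)$, an arc of length 0 from $x$ to $y$.

By (3.4.2), $\eta$ increases along an arc by at most its length. Let $\rho$ be the distance from $u$ in this digraph. We claim that $\rho(v)\ge h+1$.

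If not, there is a simple path from $u$ to $v$ on which the length of each arc equals the increase of $\eta$. Consider an arc of this path whose tail is mapped into $P$. It is not of kind (ii), because the only sides mapped into $P$ are $u$ and $v$, no such arc leaves $u$, and the path ends at $v$. So it belongs to an element $a$ such that $I_a$ meets $P$ and $c'(a)\le L(I_a\cap P)$.

All edges of $T$ that touch $P$ lie in $T_0$, so (3.4.2) forces $I_a\subseteq P$. Thus $c'(a)=c(a)$, and the head of the arc is also mapped into $P$. Starting from $u$, we see that all arcs of the path are of this sort. Hence $D(u,v)\le h$, a contradiction. This proves the claim.

Now put $X_j=\{\varphi;\ \rho(\varphi)\le j\}$ for $j=0,\dots,h$. By (i), at most $c'(a)$ of these sets split an element $a$. Each $X_j$ contains $u$ but not $v$. By (ii), with any side it contains all sides of no larger $\eta$. So the sides in $X_j$ are exactly those mapped into one component of $T-g$, for some edge $g$ of $P$. By (3.1.1)(c), $X_j$ is a $Z$-set.

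The $h+1$ cycles supplied by (3.1.2), together with the cycles $C_g$, $g\in U$, form an integer $Z$-flow of norm $\nu+1$. This is impossible, and Theorem 2 is proved. ∎

(3.4.3) **Proof of Corollary 1.** Suppose that $\nu=\nu^*-(k-1)$, and let $u,v$ be the two sides of $z$. Every $Z$-cycle through $z$ separates $u$ from $v$, so it contains an element of any chain of links between them. Hence $\lambda_z\le D(u,v)$, and $D(u,v)=L(I_z)$ by (3.4.1). On the other hand, the cycles $C_g$, $g\in I_z$, with weights $1/N$ show that $\lambda_z\ge L(I_z)$. Summing over $z$ gives $\sum\lambda_z=L(T)=\nu^*$. ∎
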